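\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title[The Exact Norm of a Diffuse Random Tensor]
{The Exact Norm of a Diffuse Random Tensor, and of the Resonant Operator of the Cubic Schr\"odinger Equation on $\mathbb{T}^2$}
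\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52, 47D03, 35Q55}

\begin{abstract}
The abstract random tensor estimate gives the norm of a matrix-valued Wick polynomial up to logarithms. We determine the norm to leading order for \emph{diffuse} polynomials: those whose contractions split into two factorized parts that are polynomially small in the dimension, one of them after a partial transposition. No freeness is assumed. For each accuracy, the norm is attained on polynomial test vectors whose degree is independent of the dimension. The proof turns a Khintchine inequality with no logarithm into unique continuation for the Ornstein--Uhlenbeck semigroup in operator norm. As an application, we consider the complex-linear resonant operator of the cubic Schr\"odinger equation on $\mathbb{T}^2$, with Gaussian data and continuous frequency cutoffs at scale $R$. We show that its norm is $(\kappa+o(1))R\sqrt{\log R}$ and give a variational formula for $\kappa$.
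\end{abstract}

\maketitle

\section{Introduction}

The non-commutative Khintchine inequality determines the norm of a Gaussian matrix up to a logarithmic factor. The abstract random tensor estimate of Deng, Nahmod, and Yue \cite{DNY} does the same for polynomials in Gaussians, and Kaneshiro \cite{K} gave a modular proof that covers all Wick products. The objective of this paper is to find the norm itself. We first fix the notation.

Throughout, all objects depend on a parameter $N\to\infty$. A tensor has a fixed number of indices, each taking at most $N^{O(1)}$ values, and $g=(g_n)$ consists of at most $N$ independent standard real Gaussians. Complex Gaussians are included through their real and imaginary parts.

\begin{definition}[Tensors and kernels]
A tensor $h=h_{n_Jn_An_B}$ has \emph{chaos indices} $n_J=(n_j:j\in J)$, an input index $n_A$, and an output index $n_B$. For fixed $n_J$ it is a complex matrix $h_{n_J}$. We set
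\[
\sigma(h):=\max_{X\sqcup Y=J}\|h\|_{n_An_X\to n_Bn_Y},\qquad
I(h):=\sum_{n_J}h_{n_J}:\!\prod_{j\in J}g_{n_j}\!:\ ,
\]
where $\|\cdot\|_{\cdot\to\cdot}$ is the operator norm between the indicated $\ell^2$ spaces. A matrix polynomial of degree at most $k$ is uniquely of the form $G=\sum_{j=0}^kI(h^{(j)})$, with $h^{(j)}$ symmetric in its $j$ chaos indices. We call the $h^{(j)}$ its \emph{kernels} and put $\sigma(G):=\max_j\sigma(h^{(j)})$.
\end{definition}

In this notation, the estimate of \cite{DNY,K} states that, for $p\ge1$,
\begin{equation}\label{eq:DNY}
\E\big[\|I(h)\|^p\big]^{1/p}\lesssim(p\log N)^{|J|/2}\,\sigma(h).
\end{equation}
For $k=1$, the theory of intrinsic freeness \cite{BBvH,BCSvH} gives the exact norm when the parameter $v=\max_{X\ne\emptyset}\|h\|_{n_X\to n_Yn_An_B}$ is small compared to $\sigma$. For general $k$, the same condition removes the logarithm \cite{BLNvH}. But $v$ is typically not small in dispersive equations, where there are only about as many Gaussians as rows. Smallness of $v$ is also destroyed by tensoring with a large identity matrix. We use a different condition.

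\begin{definition}[Contractions and links]
A \emph{contraction} of $h$ and $h'$ is obtained from $h\otimes h'$ by matching one or more chaos indices of $h$ with chaos indices of $h'$ and summing over them. It has input $(n_A,n_A')$ and output $(n_B,n_B')$. If $T$ is a tensor with these indices, $T^\tau$ denotes the same array with input $(n_A,n_B')$ and output $(n_B,n_A')$.

We call $T$ a \emph{link} if $T=\sum_\alpha b_\alpha\otimes b'_\alpha$ with $\sigma(b),\sigma(b')=O(1)$. Here $b$ and $b'$ carry the unmatched indices of $h$ and $h'$, and $\alpha$ is counted as a chaos index of each.
\end{definition}

Contractions of tensors with $\sigma=O(1)$ are links, and so are fixed linear combinations of links.

\begin{definition}[Diffuse polynomials]\label{def:diffuse}
Fix $0<\delta\le1$. A contraction \emph{splits} if it is a sum of two links $T_1+T_2$ with
\[
\sigma(T_1)+\sigma(T_2^\tau)=O(N^{-\delta}).
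\]
Consider a fixed number of square matrix polynomials of fixed degree and common size at most $N$, forming a family closed under adjoints. The family is \emph{$\delta$-diffuse} if all its kernels have $\sigma=O(1)$ and every contraction of two of them, equal or not, splits.
\end{definition}

In practice this is checked by the counting arguments that are already used to bound $\sigma$. Our formula for the norm involves the deterministic numbers
\[
\lambda_L(G):=\sup\Big\{\E\big[|Gy|^2\big]^{1/2}:\ y=y(g)\text{ a vector polynomial},\ \deg y\le L,\ \E|y|^2=1\Big\}.
\]
In the Hermite basis, $\lambda_L(G)$ is the norm of an explicit matrix of size $N^{O(L+k)}$ whose entries are linear in the kernels.

\begin{theorem}[Exact random tensor estimate]\label{thm:main}
Let $G$ be a self-adjoint $\delta$-diffuse polynomial of degree at most $k$ with $\sigma(G)\le1$. There are constants $C,c>0$, depending only on $k$ and $\delta$, such that the following hold as $N\to\infty$.
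\begin{enumerate}
\item[(i)] $\E\|G\|\le C+o(1)$, and $\|G\|-\E\|G\|\to0$ in $L^p$ for every $p<\infty$.
\item[(ii)] For every fixed $L\ge1$,
\[
\lambda_L(G)-o(1)\le\E\|G\|\le\lambda_L(G)+CL^{-c}+o(1).
\]
\end{enumerate}
\end{theorem}

For $L\gg\log N$, an upper bound of this kind is just the moment method. The content of the theorem is that $L$ does not grow with $N$. Thus a computation with boundedly many Gaussians at a time finds the norm, and also finds every outlier in the spectrum.

\begin{corollary}\label{cor:spec}
Under the same assumptions, fix $z\in\R$ and $L\ge1$. With probability tending to one,
\[
\Big|\dist(z,\spec G)-\inf_{\deg y\le L,\ \E|y|^2=1}\E\big[|(G-z)y|^2\big]^{1/2}\Big|\le CL^{-c},
\]
where $C=C(k,\delta,z)$ and $c=c(k,\delta)>0$.
\end{corollary}

\begin{example}[Tensor models]
Fix $m$. On $(\C^n)^{\otimes m}$, let normalized real Ginibre matrices act on nonempty sets of tensor factors, where the same matrix may be used on several sets. A nonzero contraction among these matrices and their transposes has the form $d^{-1}\sum e_{ab}\otimes e_{ba}$ or $d^{-1}\sum e_{ab}\otimes e_{ab}$, tensored with an identity, with $d\ge n$. The first has norm $1/d$, and so does the partial transpose of the second. By Lemma~\ref{lem:words}, Theorem~\ref{thm:main} therefore applies, after rescaling, to every fixed self-adjoint polynomial in GOE and GUE matrices acting on tensor factors and in \emph{arbitrary} bounded deterministic matrices on the whole space.

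The dependence on $\delta$ cannot be removed. Let $G=m^{-1/2}\sum_{j\le m}W_j$, $m\ge3$, with independent GUE matrices $W_j$ acting on the $m$ factors. Then $G$ is $1/m$-diffuse and $\|G\|\to2\sqrt m$, whereas $\lambda_L(G)\le2\sqrt{L+1}$.
\end{example}

Our main application concerns the cubic Schr\"odinger equation on $\mathbb{T}^2$. Inserting two random linear waves into the nonlinearity gives the random operators of Bourgain's argument \cite{B}; see \cite{OW} for their treatment by \eqref{eq:DNY}. We study the exactly resonant part of the complex-linear one. Let $\chi,\phi\ge0$ be continuous functions on $\R^2$, supported in the closed unit disc $D$, and let $(g_n)_{n\in\Z^2}$ be independent standard complex Gaussians. Define a self-adjoint matrix on $\ell^2(\Z^2\cap RD)$ by
\begin{equation}\label{eq:res}
(G_R)_{ba}:=\chi(\tfrac aR)\chi(\tfrac bR)
\sum_{\substack{a+n_1=b+n_2,\ \ n_2\notin\{a,n_1\}\\ |a|^2+|n_1|^2=|b|^2+|n_2|^2}}
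\phi(\tfrac{n_1}R)\phi(\tfrac{n_2}R)\,g_{n_1}\overline{g_{n_2}}.
\end{equation}
Here \eqref{eq:DNY} gives $\E\|G_R\|\lesssim R(\log R)^{3/2}$. For $x\in D$, $\omega\in S^1$, and $s,t\in\R$, put
\[
x_1=x+s\omega,\qquad x_2=x+s\omega+t\omega^\perp,\qquad x_3=x+t\omega^\perp,\qquad d\mu=\tfrac3{\pi^2}\,ds\,dt\,d\omega,
\]
where $d\omega$ is arc length, and define
\begin{align*}
(\cS z)(x)&:=\chi(x)^2\int(z\chi^2)(x_1)\,\phi(x_2)^2\phi(x_3)^2\,d\mu,\\
(\cK_z\psi)(x)&:=(\chi\phi)(x)\int(z\chi^2)(x_1)\,(\chi\phi\psi)(x_2)\,\phi(x_3)^2\,d\mu.
\end{align*}

\begin{theorem}[Norm of the resonant operator]\label{thm:nls}
As $R\to\infty$, in $L^p$ for every $p<\infty$,
\[
\frac{\|G_R\|}{R\sqrt{\log R}}\longrightarrow
\kappa:=\inf\Big\{\max_D\Big(\frac1z+\cS z\Big):\ z\in C(D),\ z>0,\ \cK_z\le\frac1z\text{ on }L^2(D)\Big\}.
\]
\end{theorem}

Without the constraint on $\cK_z$, this would be Lehner's formula \cite{L} for a semicircular operator. The constraint comes from the degree-one test vectors $(\psi(a/R)g_a)_a$, which are modulations of the data itself. It is void when $\chi\phi=0$.

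The proof of Theorem~\ref{thm:main} depends on the following four tools:
\begin{enumerate}
\item[(i)] the merging estimate (Lemma~\ref{lem:merge});
\item[(ii)] a Gaussian case with no logarithm, proved by counting pairings that contain no large grid (Section~\ref{sec:grids});
\item[(iii)] decoupling by Gaussian rotation, as in \cite{K} (Lemma~\ref{lem:analytic});
\item[(iv)] unique continuation for the Ornstein--Uhlenbeck semigroup (Proposition~\ref{prop:uc}).
\end{enumerate}
The main new idea is that a bound with an unspecified constant improves itself to an exact one. The constant in (ii) does not deteriorate when $G$ is replaced by a polynomial in $G$ of high degree. By (iii), the semigroup is then analytic in operator norm, in a fixed sector. Hence a spectral cutoff of $G$ cannot have norm of order one while all its low chaos components vanish.

\begin{remark}
Inequalities such as \eqref{eq:DNY} go back to Haagerup and Pisier \cite{HP}. For graph matrices and other structured chaoses, see \cite{BLNvH,XFQT}. Strong convergence of tensor models, without arbitrary deterministic matrices mixing the factors, is known by other methods; see, for example, \cite{BC,CGvH}. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang \cite{BKNPW} study Gaussian matrices through operators on Fock spaces, and call for a theory covering models in which the free approximation fails. Theorem~\ref{thm:main} gives one for diffuse models. It does not contain \cite{BBvH,BCSvH}, which are nonasymptotic and need only polylogarithmic smallness. The passage from a holomorphic semigroup to bounds on chaos projections is due to Pisier \cite{P}.
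\end{remark}

\section{Background}

The terms $o(1)$ and $O(\cdot)$ may depend on anything that is fixed as $N\to\infty$, including degrees. For a random matrix $Z$ we write $\tn Z:=\E[\|Z\|^2]^{1/2}$.

\subsection{Deterministic background}

We use the following iterated form of the merging estimate \cite{DNY,K}.

\begin{lemma}[Merging estimate]\label{lem:merge}
Let $T$ be a product of tensors $T_1,\dots,T_r$, summed over indices that each occur in exactly two of them. Divide the remaining indices into inputs and outputs. Then the operator norm of $T$ is at most $\prod_i\|T_i\|_{\mathrm{in}_i\to\mathrm{out}_i}$. Here $\mathrm{in}_i$ consists of the indices of $T_i$ that are inputs or are shared with an earlier factor, and $\mathrm{out}_i$ consists of its other indices.
\end{lemma}

\begin{proof}
Up to reordering indices, $T$ is the composition of the operators $T_i\otimes\mathrm{Id}$.
\end{proof}

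Fix a $\delta$-diffuse family. A \emph{word} is a matrix product of a fixed number of its kernels, in which some pairs of chaos indices from different factors are matched and summed. The other chaos indices may be listed in any order. A \emph{flattened word} is obtained by moving some of these (possibly none) into the input or output index. The adjoint of a flattened word is again one.

\begin{lemma}[Words]\label{lem:words}
Flattened words have $\sigma=O(1)$, and every contraction of two flattened words splits. Consequently, fixed self-adjoint polynomials in a $\delta$-diffuse family and in bounded deterministic matrices are $\delta$-diffuse.
\end{lemma}

\begin{proof}
Flattening only restricts the partitions in the definition of $\sigma$, so it suffices to consider words. The first claim is Lemma~\ref{lem:merge}, with the factors in the order in which they act.

In a contraction of words $w$ and $w'$, choose factors $h$ of $w$ and $h'$ of $w'$ that share a matched index. Summing over all indices shared by these two factors gives a contraction $T_1+T_2$ as in Definition~\ref{def:diffuse}. Substitution decomposes the contraction of $w$ and $w'$ as $\widetilde T_1+\widetilde T_2$. Each $\widetilde T_i$ is a link by Lemma~\ref{lem:merge}: its auxiliary index consists of that of $T_i$ together with the other matched indices.

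To bound $\widetilde T_1$, list first the factors acting before $h$ and before $h'$, then $T_1$, then the remaining factors. Lemma~\ref{lem:merge} gives $\sigma(\widetilde T_1)=O(\sigma(T_1))$. Running through $w'$ backwards instead gives $\sigma(\widetilde T_2^\tau)=O(\sigma(T_2^\tau))$.

Finally, deterministic matrices have no contractions and can be added to the family. By \eqref{eq:prod} below, the kernels of a polynomial in the family are fixed linear combinations of words.
\end{proof}

\subsection{Probabilistic background}

We refer to \cite{J} for the following standard facts. The product formula and its inverse are
\begin{equation}\label{eq:prod}
I(h)\otimes I(h')=\sum_\rho I(h\otimes_\rho h'),\qquad
I(h\otimes h')=\sum_\rho(-1)^{|\rho|}\sum_{n_\rho}I(h_{n_\rho})\otimes I(h'_{n_\rho}).
\end{equation}
Here $\rho$ runs over the partial matchings between the chaos indices of $h$ and $h'$, and $n_\rho$ denotes the matched indices. If $g^1,\dots,g^j$ are independent copies of $g$, we write $h[g^1,\dots,g^j]=\sum h_{n_J}g^1_{n_1}\cdots g^j_{n_j}$. Conditioning on $j^{-1/2}\sum_ig^i$ gives
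\begin{equation}\label{eq:dec}
\tn{I(h)}\le j^{j/2}\,\tn{h[g^1,\dots,g^j]}.
\end{equation}
By hypercontractivity, a vector polynomial of degree at most $L$ satisfies
\begin{equation}\label{eq:hyper}
\|y\|_{L^4}\le3^{L/2}\|y\|_{L^2}.
\end{equation}

Let $\partial_n^*=g_n-\partial_n$ and $\cN=\sum_n\partial_n^*\partial_n$. The $j$th chaos component of a polynomial $Z$ is $Z_j=I(\E\nabla^jZ)/j!$, and $\cN Z_j=jZ_j$. The Ornstein--Uhlenbeck semigroup $P_t=e^{-t\cN}$ is given by
\begin{equation}\label{eq:mehler}
P_tZ(g)=\E_{g'}Z\big(\theta g+\sqrt{1-\theta^2}\,g'\big),\qquad\theta=e^{-t}.
\end{equation}
In particular, it is a contraction for $\tn\cdot$. On polynomials, $P_t$ is defined for all $t\in\C$.

\begin{lemma}\label{lem:flat}
For every matrix polynomial $Z$ and $j\ge1$, we have $\sigma(\E\nabla^jZ)\le(2\sqrt j)^j\lambda_j(Z)$.
\end{lemma}

\begin{proof}
As multiplication operators, $\partial_nZ=[\partial_n,Z]=[Z,\partial_n^*]$. Given a partition of the $j$ indices, use the first commutator for each output index and the second for each input index. Expanding gives $2^j$ terms, compressed to the constant vectors. Each is a product of $Z$ and $j$ copies of the column $(\partial_n)_n$ or the row $(\partial_n^*)_n$. Only polynomials of degree at most $j$ occur on either side of $Z$, and there this column and row have norm at most $\sqrt j$.
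\end{proof}

\section{Pairings and Grids}\label{sec:grids}

\begin{definition}
A pairing of $\{1,\dots,P\}$ \emph{contains a $t$-grid} if there are intervals $I_1<\dots<I_t<J_1<\dots<J_t$ such that, for all $a,b\le t$, some pair joins $I_a$ to $J_b$.
\end{definition}

A $0$--$1$ matrix has a \emph{$t$-grid minor} if its rows and its columns can each be divided into $t$ intervals so that all $t^2$ blocks contain a one. We use the Marcus--Tardos theorem \cite{MT} with the exponential bound of Fox \cite{F} (see also \cite{CK}): an $m\times m$ matrix with no $t$-grid minor has at most $C^tm$ ones, for an absolute constant $C$. The next lemma follows from it by the arguments of Klazar \cite{Kl} and Cibulka \cite{Ci}, which we recall.

\begin{lemma}\label{lem:count}
At most $C_*^{tP}$ pairings of $\{1,\dots,P\}$ contain no $t$-grid, where $C_*\ge e$ is absolute.
\end{lemma}

\begin{proof}
View a pairing as a symmetric permutation matrix. If it has a $2t$-grid minor, then either the first $t$ row intervals precede the last $t$ column intervals, or the first $t$ column intervals precede the last $t$ row intervals. In both cases the pairing contains a $t$-grid. So it suffices to count permutation matrices with no $2t$-grid minor.

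Let $r=\lceil C^{2t}\rceil$, and let $F(m)$ count the $m\times m$ zero-one matrices with no such minor. Replacing each block of a division into intervals by its largest entry creates no grid minor. Using $2\times2$ blocks gives $F(2m)\le15^{rm}F(m)$. Hence $F(m)\le2\cdot15^{rm}$ when $m$ is a power of two.

If $P\le r$, there are at most $r^P$ permutations. Otherwise, take a power of two $m\in[P/r,2P/r)$, pad with zeros to size $rm$, and use $r\times r$ blocks. There are at most $2\cdot15^{2P}$ possible sets of nonzero blocks. Each covers at most $rm\cdot r^2\le2r^2P$ positions, among which the $P$ ones can be placed in at most $(2er^2)^P$ ways.
\end{proof}

A family of matrices $A=(A_n)$ is a tensor with one chaos index, so
\[
\sigma(A)^2=\max\Big(\Big\|\sum_nA_n^*A_n\Big\|,\Big\|\sum_nA_nA_n^*\Big\|\Big).
\]
For a matrix $Q$ on $\C^M\otimes\C^M$, let $\gamma(Q)$ be the infimum of $\sigma(B)\sigma(B')$ over all representations $Q=\sum_\alpha B_\alpha\otimes B'_\alpha$. Concatenating representations with $\sigma(B)=\sigma(B')$ shows that $\gamma$ is subadditive.

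\begin{lemma}[Gaussian case]\label{lem:gauss}
Let $0<\delta\le1$ and $M\ge M_0(\delta)$. Let $A_n$ be self-adjoint $M\times M$ matrices with $\sum_nA_n\otimes A_n=Q_1+Q_2$, and set
\[
s^2:=\sigma(A)^2+M^\delta\big(\|Q_1\|+\|Q_2^\tau\|\big)+e^{-\sqrt{\log M}}\big(\gamma(Q_1)+\gamma(Q_2)\big).
\]
Then $\tn{\sum_ng_nA_n}\le e^{C/\delta}s$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Normalize $s=1$ and put $K=e^{\sqrt{\log M}}$. For even $P$, Wick's formula gives $\E\Tr(\sum g_nA_n)^P=\sum_\pi w(\pi)$. Here $w(\pi)$ is the sum of $\Tr(A_{n_1}\cdots A_{n_P})$ over the indices that agree on each pair of $\pi$. We claim that if $\pi$ contains a $t$-grid, then
\begin{equation}\label{eq:grid}
|w(\pi)|\le M^2(2K)^{t^2}M^{-\delta t/4}.
\end{equation}

Choose one pair for each of the $t^2$ cells $(a,b)$. For these pairs only, replace $\sum A_n\otimes A_n$ by $Q_1+Q_2$. This gives $2^{t^2}$ terms, and in each term at least half of the cells have the same type. A $t\times t$ array has fewer than $2t$ diagonals, and fewer than $2t$ antidiagonals. We can therefore select at least $t/4$ cells, either all of type $1$ on one diagonal, or all of type $2$ on one antidiagonal.

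Cut the trace into two products, containing the intervals $I_a$ and $J_b$ respectively. Fixing the two matrix indices at the cuts costs a factor $M^2$. Traverse the first product from left to right. Traverse the second from left to right in the case of type $1$, and from right to left in the case of type $2$. The selected pairs are met in the same order in both products, so we can arrange to reach the two ends of each of them simultaneously.

Apply Lemma~\ref{lem:merge} in this order, treating each selected pair as one tensor. A selected pair contributes $\|Q_1\|$ or $\|Q_2^\tau\|$, which is at most $M^{-\delta}$. Any other expanded pair is factorized as $\sum B_\alpha\otimes B'_\alpha$ and contributes at most $K$. An unexpanded pair contributes at most $\sigma(A)^2\le1$, as in Buchholz's proof of the Khintchine inequality \cite{Bu}. This proves \eqref{eq:grid}.

Let $P$ be the largest even integer with $C_*^{2P}\le M^{\delta/16}$. Let $t(\pi)\ge1$ be the largest $t\le\lceil\log P\rceil$ such that $\pi$ contains a $t$-grid. At most $C_*^{2tP}$ pairings have $t(\pi)=t$. For $t<\lceil\log P\rceil$ this is Lemma~\ref{lem:count}, and for $t=\lceil\log P\rceil$ it follows from $P^P\le e^{tP}$. Since $t=O(\log\log M)$, we also have $(2K)^t\le M^{\delta/16}$ for large $M$. Hence
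\[
\sum_\pi|w(\pi)|\le M^2\sum_{t\ge1}M^{-\delta t/8}\le M^2,
\]
and $\tn{\sum g_nA_n}\le M^{2/P}\le e^{C/\delta}$.
\end{proof}

\section{The Proof of the Exact Random Tensor Estimate}

In this section, $G$ is as in Theorem~\ref{thm:main} and words are formed from its kernels. The constants $C,c$ depend only on $k$ and $\delta$.

\begin{lemma}[Conditional Gaussian case]\label{lem:cond}
Let $A_n$ be a fixed linear combination of Wick polynomials $I(w_n)$, where each $w$ is a flattened word with a distinguished chaos index $n$. The other chaos indices may refer to different independent copies of $g$. Suppose that $A_n$ has at most $N^a$ rows and columns, $a\ge1$, and that $\tilde g$ is a further independent copy. Then
\[
\tn{\textstyle\sum_n\tilde g_nA_n}\le e^{Ca}\,\E\big[\sigma(A)^2\big]^{1/2}+o(1).
\]
The constant $C$ does not depend on the words or their number.
\end{lemma}

\begin{proof}
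Replace $A_n$ by $\left(\begin{smallmatrix}0&A_n\\A_n^*&0\end{smallmatrix}\right)$, padded to size $M=2\lceil N^a\rceil$. By \eqref{eq:prod}, each block of $\sum_nA_n\otimes A_n$ is a fixed linear combination of terms $I(T)$, with $T$ a contraction of flattened words. (Only indices referring to the same copy of $g$ are matched.) Split each $T$ by Lemma~\ref{lem:words}, and let $Q_i$ collect the terms $I(T_i)$. By \eqref{eq:DNY},
\begin{equation}\label{eq:Q}
\E\|Q_1\|+\E\|Q_2^\tau\|\le N^{-\delta}(\log N)^{O(1)}.
\end{equation}
Since $T_i$ is a link, the second formula in \eqref{eq:prod} writes $I(T_i)$ as a signed sum of boundedly many expressions $\sum_{\alpha,n_\rho}I(b_{\alpha n_\rho})\otimes I(b'_{\alpha n_\rho})$. Apply \eqref{eq:DNY} to $b$ and $b'$, with $(\alpha,n_\rho)$ moved to the input or to the output. By Cauchy--Schwarz, this gives $\E\gamma(Q_i)\le(\log N)^{O(1)}$.

Now apply Lemma~\ref{lem:gauss} conditionally on the $A_n$, with $\delta/(2a)$ in place of $\delta$. The preceding bounds show that $\E s^2=\E\sigma(A)^2+o(1)$.
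\end{proof}

\begin{lemma}[No logarithm]\label{lem:nolog}
Let $w$ be a fixed linear combination of words with $j$ chaos indices. Then both $\tn{w[g^1,\dots,g^j]}$ and $\tn{I(w)}$ are at most $e^{Cj^2}\sigma(w)+o(1)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cond} to $g^1$. The resulting $\sigma(A)$ is at most the sum of the norms of two decoupled polynomials in $g^2,\dots,g^j$, obtained by moving $n_1$ to the input or to the output. Repeat with $g^2,\dots,g^j$. At the $a$th step the dimensions are at most $N^a$, so the total constant is $\prod_{a\le j}2e^{Ca}$. The bound for $I(w)$ follows from \eqref{eq:dec}.
\end{proof}

We now use the uniformity of the constant in Lemma~\ref{lem:cond}. For a sequence of random matrices, define the seminorm
\[
q(W):=\limsup_{N\to\infty}\tn W.
\]
Let $Z=f(G)$ for a fixed real polynomial $f$, and let $\mathcal V$ be the complex span of the sequences $Z_j$. This space is finite-dimensional and invariant under $\cN$ and under adjoints. By Lemma~\ref{lem:nolog}, $q$ is finite on it.

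\begin{lemma}[Analyticity]\label{lem:analytic}
For all $W\in\mathcal V$ and $t>0$, we have $q(\cN P_tW)\le C_1t^{-1}q(W)$, where $C_1\ge1$ does not depend on $f$.
\end{lemma}

\begin{proof}
At the cost of a factor $2$, we may assume that $W$ is self-adjoint. Put $\theta=e^{-t/2}$ and
\[
g_\theta=\theta g+\sqrt{1-\theta^2}\,g',\qquad\tilde g=\sqrt{1-\theta^2}\,g-\theta g'.
\]
These two standard Gaussian vectors are independent. Let $A_n=\partial_nP_{t/2}W$. Differentiating \eqref{eq:mehler} in $\theta$, with $P_{t/2}W$ in place of $Z$, gives
\[
\cN P_tW=\frac\theta{\sqrt{1-\theta^2}}\,\E_{g'}\sum_n\tilde g_nA_n(g_\theta).
\]
By Jensen's inequality and Lemma~\ref{lem:cond} with $a=1$,
\[
\tn{\cN P_tW}\le\frac{C\theta}{\sqrt{1-\theta^2}}\,\E\big[\sigma(A)^2\big]^{1/2}+o(1).
\]
Gaussian integration by parts gives $A_n(g)=\frac\theta{\sqrt{1-\theta^2}}\E_{g'}[g_n'W(g_\theta)]$. By Bessel's inequality, for every unit vector $x$,
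\[
\sum_n|A_n(g)x|^2\le\frac{\theta^2}{1-\theta^2}\,\E_{g'}\|W(g_\theta)\|^2.
\]
The $A_n$ are self-adjoint, so $\E\sigma(A)^2\le\frac{\theta^2}{1-\theta^2}\tn W^2$. Finally, $\frac{\theta^2}{1-\theta^2}=\frac1{e^t-1}\le\frac1t$.
\end{proof}

\begin{proposition}[Unique continuation]\label{prop:uc}
Let $\ell\ge1$ be an integer. Suppose that $q(Z)\le1$ and that $q(Z_j)\le e^{-\ell}$ for $0\le j\le\ell$. Then
\[
q(P_tZ)\le C\exp(-c\,t^C\ell)\qquad\text{for }0<t\le1,
\]
with constants independent of $f$.
\end{proposition}

\begin{proof}
Since $\cN^jP_t=(\cN P_{t/j})^j$, Lemma~\ref{lem:analytic} gives $q(\cN^jP_tZ)\le(C_1j/t)^j$. Put $\beta=1/(2eC_1)$. Taylor expansion around $t$, with $j^j\le e^jj!$, shows that
\begin{equation}\label{eq:sector}
q(P_{t+is}Z)\le2\qquad\text{whenever }|s|\le\beta t.
\end{equation}
At $t_0=\pi/\beta$ this covers a full period in $s$. Fourier inversion then yields $q(Z_j)\le2e^{jt_0}$ for all $j$. Hence, for $\operatorname{Re}\zeta\ge t_0+1$,
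\begin{equation}\label{eq:far}
q(P_\zeta Z)\le\sum_{j\le\ell}e^{-\ell-j}+2\sum_{j>\ell}e^{-j}\le4e^{-\ell}.
\end{equation}

Let $b=\beta/10$ and $m(t)=\frac12\sup_{|\zeta-t|\le bt}q(P_\zeta Z)$. The disc of radius $4bt$ about $t$ lies in the sector \eqref{eq:sector}. Apply the three circles theorem to linear functionals dominated by $q$. It gives $\frac12q(P_\zeta Z)\le m(t)^{1/2}$ for $|\zeta-t|\le2bt$, and so
\[
m\big((1-b)t\big)\le m(t)^{1/2}.
\]
By \eqref{eq:far}, $m(t)\le2e^{-\ell}$ for $t\ge2t_0+2$. Any $t\le1$ is reached from this range in at most $C+C\log(1/t)$ steps, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $\E\|G\|$ is Lemma~\ref{lem:nolog}. Write $\sum_n\partial_nG\otimes\partial_nG=Q_1+Q_2$ as in \eqref{eq:Q}. For every unit vector $x$,
\[
\sum_n\langle x,\partial_nG\,x\rangle^2
=\langle x\otimes x,Q_1\,x\otimes x\rangle+\langle x\otimes\bar x,Q_2^\tau\,x\otimes\bar x\rangle
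\le\|Q_1\|+\|Q_2^\tau\|.
\]
The Gaussian Poincar\'e inequality thus gives $\operatorname{Var}\|G\|\le N^{-\delta}(\log N)^{O(1)}$. Interpolating with \eqref{eq:DNY} proves (i). The lower bound in (ii) follows from (i), \eqref{eq:hyper}, and
\[
\|Gy\|_{L^2}\le\E\|G\|\cdot\|y\|_{L^2}+\big\|\|G\|-\E\|G\|\big\|_{L^4}\|y\|_{L^4}.
\]

For the upper bound, suppose that along a subsequence $\E\|G\|\to\lambda>0$ and $\lambda_L(G)\le(1-2\eps)\lambda$, where $0<\eps\le\frac12$. It suffices to prove that $L\le C(\eps\lambda)^{-C}$. We compute $q$ along this subsequence. Note that $\lambda\le C$ and that $\|G\|\to\lambda$ in every $L^p$.

\emph{Step 1: a spectral cutoff.} Let $r=\lceil2/\eps\rceil$ and $F(x)=(x/\lambda)^{2r}$. The function $(F-\frac1{10})_+$ vanishes for $|x|\le(1-\eps)\lambda$. Given $0<\eta\le\frac1{10}$, choose a real polynomial $f$ within $\eta$ of this function on $[-\lambda,\lambda]$, and put $Z=f(G)$. Then
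\[
q(F(G))=1,\qquad q(Z)\le1,\qquad q(Z-F(G))\le\tfrac15.
\]

\emph{Step 2: the cutoff survives for a fixed time.} By Lemma~\ref{lem:nolog} and \eqref{eq:dec}, applied conditionally on $\tilde g$, we have $q(\sum_n\tilde g_n\partial_nG)\le C$. Integrate along the rotation from $g$ to $g_\theta$, where now $\theta=e^{-t}$. This gives $q(G(g)-G(g_\theta))\le C\sqrt t$. Telescoping the $2r$th power and using \eqref{eq:mehler},
\[
q\big(F(G)-P_tF(G)\big)\le Cr\sqrt t/\lambda.
\]
Fix $t=c(\eps\lambda)^2\le1$, with $c$ so small that the right side is at most $\frac14$. Then, for every choice of $\eta$ and $f$,
\begin{equation}\label{eq:survive}
q(P_tZ)>\tfrac12.
\end{equation}
Fix also an integer $\ell\le C(\eps\lambda)^{-C}$ so large that the bound in Proposition~\ref{prop:uc} is at most $\frac12$.

\emph{Step 3: the low components are small.} We may assume that $L\ge\ell$. Put $s=\lfloor(L-\ell)/k\rfloor$ and take $\eta\le e^{-\eps s}$. If $\deg y\le\ell$ and $\|y\|_{L^2}=1$, then $\|G^sy\|_{L^2}\le\lambda_L(G)^s$. On $[-\lambda,\lambda]$ we have
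\[
|f(x)|\le\eta+\Big(\frac{|x|}{(1-\eps)\lambda}\Big)^s.
\]
On all of $\R$, the same holds with an additional term $O((|x|-\lambda)_+(1+|x|)^{\deg f})$. By (i) and \eqref{eq:hyper}, that term contributes $o(1)$ to $\|Zy\|_{L^2}$, uniformly in $y$. Therefore
\[
\lambda_\ell(Z)\le\eta+\Big(\frac{1-2\eps}{1-\eps}\Big)^s+o(1)\le2e^{-\eps s}+o(1).
\]
Lemmas~\ref{lem:flat} and \ref{lem:nolog} now give $q(Z_j)\le e^{C\ell^2-\eps s}$ for $0\le j\le\ell$.

If $L\ge C\ell^2/\eps$ with $C$ large, this is at most $e^{-\ell}$. Proposition~\ref{prop:uc} then contradicts \eqref{eq:survive}. Hence $L\le C\ell^2/\eps\le C(\eps\lambda)^{-C}$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spec}]
Let $d=\dist(z,\spec G)$ and let $d_L$ be the infimum in the statement. Take $B=C+|z|+1$, with $C$ from Theorem~\ref{thm:main}(i), and put $G'=B^2-(G-z)^2$. By Lemmas~\ref{lem:merge} and \ref{lem:words}, $G'$ is $\delta$-diffuse and $\sigma(G')\le C(k,\delta,z)$. With probability tending to one, $\|G'\|=B^2-d^2$. For large $N$, the compression of $G'$ to degree at most $L+2k$ is positive, so
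\[
B^2-d_L^2\le\lambda_L(G')\le B^2-d_{L+2k}^2.
\]
Theorem~\ref{thm:main} for $G'$ gives $d^2\le d_L^2+o(1)$ and $d_{L+2k}^2\le d^2+CL^{-c}+o(1)$ in probability. The claim follows after adjusting the constants.
\end{proof}

\section{The Resonant Operator}

Put $\Delta=R^2\log R$ and $G=\Delta^{-1/2}G_R$, so that we may take $N\asymp R^2$. The conditions in \eqref{eq:res} say that $a,n_2,n_1,b$ are consecutive vertices of a nondegenerate rectangle. All vertices lie in $RD$.

We use two elementary counts. A side with primitive direction $p$ belongs to $O(R/|p|)$ rectangles. By the divisor bound for lattice points on a circle, a diagonal belongs to $R^{o(1)}$ rectangles. We estimate norms by Schur's test. We write $\#(\cdots)$ for the largest number of configurations with prescribed values of the listed variables.

The following asymptotic formula underlies the continuous resonant equation of Faou, Germain, and Hani \cite{FGH}. We include a proof of the weak form that we need.

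\begin{lemma}\label{lem:rect}
Let $F$ be continuous on $(\R^2)^4$ and supported in $D^4$. Uniformly in $a$, with $x=a/R$,
\[
\frac1\Delta\sum_{b,n_1,n_2}F\big(\tfrac aR,\tfrac bR,\tfrac{n_1}R,\tfrac{n_2}R\big)=\int F(x,x_1,x_2,x_3)\,d\mu+o(1),
\]
where the sum is over rectangles.
\end{lemma}

\begin{proof}
Write $b=a+ip$ and $n_2=a+jp^\perp$, with $p$ primitive and $i,j\ne0$. Each rectangle has two such representations. The range $R/\log R<|p|\le2R$ contributes $O(R^2\log\log R)$ terms. For $|p|\le R/\log R$, the sum over $i,j$ is a Riemann sum. It equals $R^2|p|^{-2}(\iint F\,ds\,dt+o(1))$, with $\omega=p/|p|$. Primitive vectors have density $6/\pi^2$ in every sector, so partial summation over $p$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:nlsdiffuse}
$G$ is $\frac15$-diffuse.
\end{lemma}

\begin{proof}
Passing from real coordinates to $(g_n,\overline{g_n})$ is a unitary change of each chaos index, after which contractions match $g_n$ with $\overline{g_n}$. A vertex belongs to $O(\Delta)$ rectangles, two vertices to $O(R)$, and three to at most one. Hence $\sigma(G)=O(1)$.

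Up to exchanging the two factors, there are two contractions to consider. In the first, $n_1=n_2'=:n$. Write $c=n_2$ and $c'=n_1'$, so that the rectangles are $(a,c,n,b)$ and $(a',n,c',b')$. Let $T_1$ be the part where $b-n$ is parallel to $a'-n$, and let $T_2$ be the rest. Then $T_1$ is a link with auxiliary index $(n,\pm p)$, where $p$ is the common primitive direction. Indeed, adding this label does not increase the counts above. Therefore $T_2$ is a link as well.

For $T_1$, the input is $(a,a')$ and the output is $(b,b')$. Given either of these and $p$, two coordinates remain free, each with $O(R/|p|)$ values. So $\#(a,a')$ and $\#(b,b')$ are $O(\Delta)$. If $c$ or $c'$ is also prescribed, we know two vertices of one rectangle, which leaves $R^{o(1)}$ choices for $p$. Then $n$ is determined, and at most one coordinate remains free. The count is therefore at most $R^{1+o(1)}$. In each partition, at least one side contains $c$ or $c'$. Thus $\sigma(T_1)\le R^{3/2+o(1)}/\Delta$.

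For $T_2^\tau$, the input is $(a,b')$ and the output is $(b,a')$. Choosing $n$ fixes a diagonal of each rectangle, so $\#(a,b')\le R^{2+o(1)}$. Since $(b,c)$ and $(a',c')$ are diagonals, $\#(b,a',c)$ and $\#(b,a',c')$ are at most $R^{1+o(1)}$. This handles every partition except the one where both $c$ and $c'$ are inputs. In that case $n$ lies on two prescribed nonparallel lines, so $\#(a,b',c,c')\le1$. If $p(m)$ denotes the primitive direction of $m$, Cauchy--Schwarz gives
\[
\#(b,a')\lesssim\sum_n\frac{R^2}{|p(n-b)|\,|p(n-a')|}\lesssim R^2\sum_p\frac R{|p|^3}\lesssim R^3.
\]
Thus $\sigma(T_2^\tau)\le R^{3/2+o(1)}/\Delta$.

In the second contraction, also $c=c'$. Then $b\ne a$ lies on the circle with diameter $(a,a')$, and $n$ lies on a line determined by $a$ and $b$. So $\#(a,a')\le R^{1+o(1)}$, and likewise for $\#(b,b')$. This contraction has norm at most $R^{1+o(1)}/\Delta$ and needs no decomposition. All these bounds are $O(N^{-1/5})$.
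\end{proof}

By Theorem~\ref{thm:main}, it remains to study $G$ on polynomials of fixed degree. We write $X\approx Y$ if $X-Y$ has norm $o(1)$ on the vector polynomials of each fixed degree. A function $z\in C(D)$ is identified with the diagonal matrix $(z(a/R))_a$.

Let $\alpha_n=\partial/\partial g_n$ and $\beta_n=\partial/\partial\overline{g_n}$, so that $g_n=\alpha_n^*+\beta_n$ and $\overline{g_n}=\beta_n^*+\alpha_n$. Let $W(a,b,n_1,n_2)$ be the product of the four cutoffs in \eqref{eq:res}. With $e_{ba}$ the matrix units and sums taken over rectangles, define
\begin{gather*}
V:=\Delta^{-1/2}\sum W(a,b,n_1,n_2)\,e_{ba}\,\alpha_{n_1}^*\beta_{n_2}^*,\qquad U:=\sum_ae_{aa}\,\alpha_a^*,\\
(K_z)_{a'a}:=\Delta^{-1}\sum_{b,n_2}z(\tfrac bR)\,W(a,b,a',n_2)\,W(a',b,a,n_2).
\end{gather*}
The matrix $K_z$ is symmetric, with bounded absolute row sums and entries $o(1)$. By Lemma~\ref{lem:rect}, its action on samples of a continuous function converges uniformly to that of $\cK_z$.

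\begin{lemma}\label{lem:rel}
For every real $z\in C(D)$,
\[
G\approx V+V^*,\qquad U^*zV\approx0,\qquad V^*zV\approx\cS z+UK_zU^*.
\]
\end{lemma}

\begin{proof}
Consider an operator in which all creations stand to the left of all annihilations. On polynomials of fixed degree, its norm is at most a constant times that of its kernel, with the annihilated indices as inputs and the created ones as outputs.

The two terms of $G-V-V^*$ have kernels $(a,n_2)\to(b,n_1)$ and $(a,n_1)\to(b,n_2)$, of norm $O(R\Delta^{-1/2})=o(1)$. Since $b\ne n_1$, the operator $U^*zV$ has kernel $(a,b)\to(b,n_1,n_2)$, of norm $O((R/\Delta)^{1/2})$.

The operator $V^*zV$ is a sum of terms $e_{a'a}\,\alpha_{n_1'}\beta_{n_2'}\alpha_{n_1}^*\beta_{n_2}^*$ over two rectangles with the common vertex $b$. Moving the creations to the left gives four parts. The part with both indices contracted is $\approx\cS z$ by Lemma~\ref{lem:rect}. The other three have symmetric kernels, so we only need to count the configurations with a given input. A count of $O(R^2)=o(\Delta)$ is negligible.
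\begin{itemize}
\item With no contraction, the input is $(a,n_1',n_2')$. There are $O(R)$ choices for $b$, and then $O(R)$ for $n_2$.
\item If $n_1=n_1'$ is contracted, the input is $(a,n_2')$. For each of the $O(R^2)$ values of $n_1$, the point $b$ lies on a given line and a given circle.
\item If $n_2=n_2'$ is contracted, the input is $(a,n_1')$. For each $n_2$, the point $b$ lies on two lines, whose nearest points to $n_2$ are $a$ and $n_1'$. These lines are distinct unless $n_1'=a$.
\end{itemize}
Only the last part with $n_1'=a$ remains. Since $a+n_1=a'+n_1'$, this condition is equivalent to $n_1=a'$. The corresponding terms add up to $UK_zU^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nls}]
By Lemma~\ref{lem:nlsdiffuse}, Theorem~\ref{thm:main} applies to a constant multiple of $G$. So it suffices to show that $\E\|G\|\to\kappa$.

\emph{Upper bound.} Let $z$ be admissible in the definition of $\kappa$. The operator $\cK'=z^{1/2}\cK_zz^{1/2}$ has a nonnegative continuous kernel, as one sees by replacing $(s,t)$ with $x_2$. After multiplying $z$ by a constant slightly smaller than one, we may assume that $\|\cK'\|<1$ on $L^2(D)$. Then $\psi=\sum_j(\cK')^j1$ is positive and continuous, and $\cK'\psi=\psi-1$. Schur's test with $\psi$ shows that $K'=z^{1/2}K_zz^{1/2}$ has norm at most one for large $R$.

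We have $U^*U=1+\sum_ae_{aa}\alpha_a^*\alpha_a$. The sum is diagonal in the Hermite basis, and on a basis polynomial of degree $L$ it involves at most $L$ values of $a$. Each column of $K'$ has norm $o(1)$, so $K'U^*U\approx K'$. Hence $(UK'U^*)^j\approx U(K')^jU^*$ for every fixed $j$. The self-adjoint operator $UK'U^*$ preserves degree. In degree at most $L$, its norm is therefore at most $(L+1)^{1/j}+o(1)$ for every $j$, and so at most $1+o(1)$.

It follows that $Y:=z^{-1}-UK_zU^*\ge-o(1)$ in each fixed degree. We now complete the square, as in \cite{L}. By Lemma~\ref{lem:rel}, $YzV\approx V$, and so
\[
(1\mp zV)^*\,Y\,(1\mp zV)\approx Y\mp(V+V^*)+V^*zV\approx\frac1z+\cS z\mp G.
\]
Thus $\pm G\le\max(1/z+\cS z)+o(1)$ as quadratic forms in degree at most $L+2$. This gives $\limsup\lambda_L(G)\le\kappa$ for every $L$. Theorem~\ref{thm:main}(ii) yields $\limsup\E\|G\|\le\kappa$.

\emph{Lower bound.} Suppose that $\E\|G\|\to\lambda$ along a subsequence, and let $w>\lambda$. Define $m_0=1$ and $m_{j+1}=\sum_{i\le j}m_{j-i}\,\cS m_i$. Expand $(V+V^*)^{2j}$ on a constant vector and repeatedly remove the rightmost $V^*$ using Lemma~\ref{lem:rel}. The terms containing $U^*$ are negligible, because $U^*$ kills constants and $U^*zV\approx0$. What remains is the sum over Dyck paths, so
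\[
\E(G^{2j})_{aa}=m_j(a/R)+o(1)
\]
uniformly in $a$. Hence $0\le m_j\le\lambda^{2j}$. The function $z=\sum_jm_jw^{-2j-1}$ is therefore positive and continuous, and it satisfies
\begin{equation}\label{eq:dyson}
1/z+\cS z=w.
\end{equation}

It remains to show that $\cK_z\le1/z$. Let $\mathcal Tf=\cS(z^2f)$. Differentiating \eqref{eq:dyson} in $w$ shows that the continuous function $f=-z^{-2}\partial_wz>0$ satisfies $\mathcal Tf=f-1$. Thus $\mathcal Tf\le(1-1/\max f)f$, and $\mathcal T^j1\to0$ uniformly.

For real $\psi\in C(D)$, let $\psi_R=(R^{-1}\psi(a/R))_a$. Put $y_j=(zV)^jU\psi_R$ and $y=\sum_{j=0}^Jy_j$, where $J\ge1$. The $y_j$ lie in different chaoses. They satisfy $U^*y_0=\psi_R$ and $U^*y_j=o(1)$ for $j\ge1$. Moreover,
\[
\langle y_{j+1},z^{-1}y_{j+1}\rangle=\langle y_{j+1},Vy_j\rangle=\langle y_j,V^*zVy_j\rangle.
\]
Using \eqref{eq:dyson} and Lemma~\ref{lem:rel}, we obtain
\[
\langle y,(w-G)y\rangle=\langle\psi_R,(z^{-1}-K_z)\psi_R\rangle+\langle y_J,(\cS z)y_J\rangle+o(1).
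\]
The left side is nonnegative for large $R$, by the lower bound in Theorem~\ref{thm:main}(ii). Also $\|y_J\|^2=\langle y_1,(\mathcal T^{J-1}1)y_1\rangle+o(1)$, with $\|y_1\|=O(1)$. Letting $R\to\infty$ and then $J\to\infty$ gives $\langle\psi,(z^{-1}-\cK_z)\psi\rangle\ge0$. So $z$ is admissible and $\kappa\le w$. Since $w>\lambda$ was arbitrary, $\kappa\le\lambda$, concluding the proof.
\end{proof}

\end{document}
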